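\documentclass{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}

\title[A Short Proof of Strong Convergence for Exponential Averaging]
{A Short Proof of Strong Convergence for an Exponential Averaging Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{exponential moving averages, strong law of large numbers,
dependent observations, Robbins--Monro conditions}
\subjclass[2020]{60F15, 60G10}

\begin{document}

\begin{abstract}
An exponential moving average can be made consistent by letting the weight of the
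newest observation decay. K\"ohne and Schiela proved that with the weight $n^{-p}$,
$p\in(\frac12,1]$, the average converges almost surely, provided that the
observations are bounded from below and have summable autocorrelations. We give a
short, self-contained proof of this theorem and of their more general theorem on
averaging schemes. After a shift of the data, the reciprocal of the average rises in
each step by at most the current weight. Cubing this inequality yields a bounded
monotone sequence, and convergence follows. The proof needs no subsequences, no
maximal inequality and no earlier law of large numbers.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\dots$ be noisy observations with a common mean $\eta$, which is to be
estimated as the data arrive. A natural procedure keeps a running estimate and moves
it towards each new observation:
\begin{equation}\label{eq:rec}
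M_1=X_1,\qquad M_n=(1-a_n)M_{n-1}+a_nX_n\quad(n\ge2).
\end{equation}
We call the numbers $a_n\in(0,1]$ the \emph{steps} and always set $a_1=1$. The steps
$a_n=1/n$ produce the arithmetic mean. Constant steps produce the exponential moving
average (EMA), which forgets old data quickly but does not remove the noise.
\citet{KS25} study the intermediate choice $a_n=n^{-p}$ under the name
\emph{$p$-EMA}. Their main theorem asserts that, for $p\in(\frac12,1]$, $p$-EMA
converges along almost every trajectory of a measure preserving map, if the
observable is bounded from below and has summable autocorrelations.

Their proof unrolls \eqref{eq:rec} into a weighted mean and shows, through four
lemmas, that the weights form what they call an \emph{averaging scheme}. Almost sure
convergence for such schemes is then obtained from a strong law of \citet{KP10},
which is quoted without proof. Strong laws of this type, for non-negative variables,
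go back to \citet{Ete81,Ete83}; see also \citet{CG92} and the detailed account of
\citet{Jan21}. The standard argument selects a sparse subsequence adapted to the
weights, proves convergence along it, and bounds the remaining terms from both sides
by their neighbors in the subsequence. (For $p$-EMA alone one could take the squares,
as in Rajchman's classical proof of the strong law.) A second route combines
Kronecker's lemma with the Rademacher--Menshov theorem for correlated variables
\citep[see, e.g.,][]{Muk21}. It needs no lower bound on the observations, but it
rests on a maximal inequality and requires $\sum a_n^2\log^2n<\infty$. The
supermartingale arguments of stochastic approximation, as used by \citet{NNNM26},
require conditionally centered noise, which a bound on correlations does not provide.

In this note we work directly with the recursion \eqref{eq:rec}. Of the steps we use
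only the conditions of \citet{RM51},
\begin{equation}\label{eq:RM}
\sum_{n=1}^\infty a_n=\infty,\qquad \sum_{n=1}^\infty a_n^2<\infty,
\end{equation}
which for $p$-EMA say exactly that $p\in(\frac12,1]$. One telescoping sum takes the
place of the analysis of the weights, and the expansion of one cube takes the place
of the quoted strong law.

Two of the underlying ideas are old. Deducing a strong law from the finiteness of a
weighted series of squared errors is the approach of \citet{DEL63} and \citet{Lyo88}
and, for variables bounded from below, of the Tauberian proofs of \citet{Wal05}. The
cube comes from a variant of Barb\u{a}lat's lemma: if $f\in L_2(0,\infty)$ has a
bounded derivative, then $(f^3)'=3f^2f'$ is integrable, and so $f(t)\to0$
\citep{Tao97,FW16}. Discrete lemmas with a similar conclusion are common in
optimization \citep[e.g.,][]{AIS98}. What we add is to apply the cube to the error of
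the \emph{reciprocal} $1/M_n$. This error is bounded and satisfies a one-sided
increment bound, and one side is enough. The contribution lies in the proof rather
than in the generality of \eqref{eq:RM}, which the subsequence method can also reach
\citep[compare][Theorem~2 and Remark~3]{Jan21}.

Section~\ref{sec:conv} contains the proof and derives both convergence theorems of
\citet{KS25} under their original hypotheses. Section~\ref{sec:cond}, which is not
needed for these results, shows that neither half of \eqref{eq:RM} can be dropped.

\section{Convergence of Recursive Averages}\label{sec:conv}

All random variables are real valued and defined on a probability space
$(\Gamma,\mathcal G,\pi)$. We first treat general steps, and then specialize to
averaging schemes and to $p$-EMA along trajectories.

\subsection{Square Summable Steps}

\begin{theorem}\label{thm:general}
Let $(X_n)_{n\in\N}$ be square integrable random variables with the following
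properties:
\begin{enumerate}[label=\arabic*.]
\item All $X_n$ have the same mean $\eta$.
\item $|\Cov(X_k,X_\ell)|\le\rho(|k-\ell|)$ for all $k,\ell$, where
$\sum_{m=0}^\infty\rho(m)<\infty$.
\item There is $c\in\R$ with $X_n\ge c$ almost surely for all $n$.
\end{enumerate}
If the steps satisfy \eqref{eq:RM}, then the averages \eqref{eq:rec} satisfy
$M_n\to\eta$ almost surely.
\end{theorem}

\begin{proof}
Adding a constant to all $X_n$ adds it to $M_n$ and $\eta$ and leaves the covariances
unchanged. We may therefore assume $X_n\ge1$, so that $M_n\ge1$ and $\eta\ge1$.

\emph{Step 1: The variance.}
By \eqref{eq:rec}, $M_n=\sum_{k\le n}w_{n,k}X_k$ is a convex combination with
deterministic coefficients. Put $v_n=\sum_{k\le n}w_{n,k}^2$ and
$R=2\sum_{m\ge0}\rho(m)$. Then
\[
\E(M_n-\eta)^2
\le\sum_{k,\ell\le n}\frac{w_{n,k}^2+w_{n,\ell}^2}{2}\,\rho(|k-\ell|)
\le Rv_n .
\]
Again by \eqref{eq:rec}, $v_1=1=a_1^2$ and
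$v_n=(1-a_n)^2v_{n-1}+a_n^2\le(1-a_n)v_{n-1}+a_n^2$. Thus
$a_nv_{n-1}\le v_{n-1}-v_n+a_n^2$, and telescoping gives
\begin{equation}\label{eq:series}
\E\sum_{n=2}^\infty a_n(M_{n-1}-\eta)^2\le R\sum_{n=1}^\infty a_n^2<\infty .
\end{equation}
So the series on the left is finite almost surely. Fix a sample point where it is
finite.

\emph{Step 2: The cube.}
Let $Z_n=1/M_n-1/\eta$. Since $M_n,\eta\ge1$, we have $|Z_n|\le1$ and
$|Z_n|\le|M_n-\eta|$. In particular, $\sum a_nZ_{n-1}^2<\infty$. Moreover,
\[
Z_n-Z_{n-1}=a_n\,\frac{M_{n-1}-X_n}{M_{n-1}M_n}\le\frac{a_n}{M_n}\le a_n ,
\]
and therefore
\begin{equation}\label{eq:cube}
Z_n^3\le(Z_{n-1}+a_n)^3\le Z_{n-1}^3+d_n,
\qquad\text{where } d_n=3a_nZ_{n-1}^2+4a_n^2 .
\end{equation}
The $d_n$ are summable, and by \eqref{eq:cube} the sequence
$Z_n^3+\sum_{k>n}d_k\ge-1$ is non-increasing. Hence $Z_n^3$ converges, and so does
$Z_n$. The limit is zero, because $\sum a_nZ_{n-1}^2<\infty$ while $\sum a_n=\infty$.
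Thus $1/M_n\to1/\eta$, that is, $M_n\to\eta$.
\end{proof}

\begin{remark}
A large observation can push $M_n$ up by any amount, so only downward moves are under
control, and these can be as large as $a_n(M_{n-1}-1)$. Passing to the reciprocal
removes the unbounded factor. The cube then has the two properties that are needed: it
is increasing, so it preserves a one-sided inequality, and its derivative is a
multiple of the square, which \eqref{eq:series} controls.
\end{remark}

\subsection{Averaging Schemes Have Square Summable Steps}

For positive weights $b_n$, write $A_n=b_1+\dots+b_n$. The next definition and the
corollary after it are from \citet[Section~2.1]{KS25}. Neither is needed for $p$-EMA
in our approach.

\begin{definition}
A non-decreasing positive sequence $(b_n)_{n\in\N}$ is an \emph{averaging scheme} if
$b_n\le A_n/\psi(A_n)$ for all large $n$, where $\psi:\R_{>0}\to\R_{>0}$ is some
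non-decreasing function with $\sum_{n\ge1}1/(n\psi(n))<\infty$.
\end{definition}

\begin{corollary}\label{cor:schemes}
Let $(X_n)_{n\in\N}$ be as in Theorem~\ref{thm:general} and let $(b_n)_{n\in\N}$ be an
averaging scheme. Then
\[
\frac1{A_n}\sum_{k=1}^nb_kX_k\to\eta\qquad\text{almost surely.}
\]
\end{corollary}

\begin{proof}
These means obey \eqref{eq:rec} with $a_n=b_n/A_n$, so it suffices to check
\eqref{eq:RM}. We have $\sum_{k=m+1}^na_k\ge1-A_m/A_n$ and $A_n\ge nb_1\to\infty$.
Hence every tail of $\sum a_k$ is at least $1$, and the series diverges. Since
$x\psi(x)$ is increasing, for large $n$ we have
\[
a_n^2\le\frac{b_n}{A_n\psi(A_n)}\le\int_{A_{n-1}}^{A_n}\frac{dx}{x\psi(x)} .
\]
The right-hand side is summable by the integral test.
\end{proof}

\subsection{$p$-EMA Along Trajectories}

Let $\theta:\Gamma\to\Gamma$ be measure preserving, that is, measurable with
$\pi(\theta^{-1}G)=\pi(G)$ for all $G\in\mathcal G$.

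\begin{definition}
An observable $g\in L_2(\Gamma)$ has \emph{summable decay of correlations} under
$\theta$ if $\sum_{m\ge0}|r(m)|<\infty$, where
\[
r(m)=\int_\Gamma g\cdot(g\circ\theta^m)\,d\pi-\Bigl(\int_\Gamma g\,d\pi\Bigr)^2 .
\]
\end{definition}

We arrive at the main theorem of \citet[Section~2.3]{KS25}. In their notation,
$M_n=\widehat\tau_n$ and $a_n=1-\gamma_{n-1}$. Their initial value $\widehat\tau_0$
has no effect, because $\gamma_0=0$.

\begin{theorem}\label{thm:main}
Let $p\in(\frac12,1]$, and let $g\in L_2(\Gamma)$ be bounded from below with summable
decay of correlations under $\theta$. Then, for $\pi$-almost every $\omega$, the
$p$-EMA of the observations $g(\theta^{n-1}\omega)$ converges to
$\int_\Gamma g\,d\pi$.
\end{theorem}

\begin{proof}
Put $X_n=g\circ\theta^{n-1}$. As $\theta$ preserves $\pi$, each $X_n$ has the mean and
the lower bound of $g$, and $\Cov(X_k,X_\ell)=r(|k-\ell|)$. The steps $a_n=n^{-p}$
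satisfy \eqref{eq:RM}, since $p\le1<2p$. Apply Theorem~\ref{thm:general} with
$\rho=|r|$.
\end{proof}

\section{On the Conditions on the Steps}\label{sec:cond}

Whenever the steps violate \eqref{eq:RM}, there are independent observations which
satisfy the hypotheses of Theorem~\ref{thm:general} with $\eta=0$ and $c=-1$, but for
which almost surely $M_n\not\to0$. The examples below adapt those of
\citet[Section~3]{KS25} to arbitrary steps; see also \citet[Theorem~2.2]{NNNM26}.

\subsection{The case $\sum a_n<\infty$}

Since $a_1=1$ and $a_n\to0$, there is a last index $m$ with $a_m=1$. Let $X_m=\pm1$
with equal probabilities, and let $X_n=0$ for $n\ne m$. For $n>m$ we have
$|M_n|=\prod_{k=m+1}^n(1-a_k)$, and this product has a positive limit.

\subsection{The case $\sum a_n^2=\infty$}

Take independent events $E_n$ of probability $a_n^2/2$ and put
$X_n=(2/a_n)\mathbf 1_{E_n}-a_n$. Then $\E X_n=0$, $\E X_n^2\le2$ and $X_n\ge-1$. For
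$n\ge2$ we have $M_{n-1}\ge-1$, so on $E_n$
\[
M_n\ge-(1-a_n)+2-a_n^2\ge1 .
\]
By the second Borel--Cantelli lemma, almost surely this happens infinitely often.

The example applies to $a_n=n^{-1/2}$. Its observations are not identically
distributed, so it does not decide whether Theorem~\ref{thm:main} holds for
$p=\frac12$.

\section{Conclusion}

Almost sure convergence of $p$-EMA, and of every averaging scheme, follows from the two
inequalities \eqref{eq:series} and \eqref{eq:cube}. The correlations enter only the
first, and the lower bound on the observations only the second. K\"ohne and Schiela
expected square summability of the steps to be the decisive property. For the
observations covered by Theorem~\ref{thm:general} this is so: together with
$\sum a_n=\infty$, it is both sufficient and necessary.

\end{document}
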